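# Repeated aggregation-tightening for bilinear knapsack sets: unreachable lifted covers and an undecidable rank problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Richard and Tawarmalani showed that one round of aggregation-tightening, applied to the linearization of a mixed-integer bilinear knapsack set, does not imply all of their lifted inequalities. We ask which inequalities appear when the procedure is repeated. For lifted cover inequalities we give a complete answer, assuming that no weight exceeds the capacity. Depending on a simple test on the weights, such an inequality is either obtained in at most as many rounds as it has distinct slopes, or violated by a point that survives every round. The second case occurs with four items. On a family with $n$ items, all rounds together remove only an $O(1/\sqrt n)$ fraction of the violation. For arbitrary valid inequalities, no test exists. We construct one fixed bilinear knapsack set for which it is undecidable whether a given valid inequality is obtained after finitely many rounds. This holds already for inequalities with two slopes.

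**Keywords** Mixed-integer programming · Cutting planes · Bilinear knapsacks · Aggregation closure · Rank · Undecidability

**Mathematics Subject Classification** 90C11 · 90C57 · 03D35

## 1 Introduction

Many cuts for mixed-integer programs are derived from a single row. The constraints are aggregated into one inequality, which is then strengthened using integrality and the bounds on the variables [14,15]. Richard and Tawarmalani [20] formalized the strongest version of this scheme, called *aggregation-tightening*, and used it to measure the value of nonlinear lifting. For the mixed-integer bilinear knapsack set, they derived lifted clique and lifted cover inequalities. They then showed, on an example with three items, that one round of aggregation-tightening does not imply all of them. Cuts, however, are generated in successive rounds. It is therefore natural to ask whether lifting only saves a few rounds, and more generally which inequalities the procedure eventually finds.

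For pure 0–1 programs, it finds all valid inequalities. Indeed, it subsumes Chvátal–Gomory cuts, of which $O(n^2\log n)$ rounds suffice [12]. Work on the knapsack or aggregation closure of integer programs has accordingly focused on strength, polyhedrality and bounds on the rank [4,7,13,19]. With continuous variables, rounding a single aggregated row can be weaker than a split cut [5,8]. Split cuts can themselves have infinite rank [6], and the inequalities for which this happens have been characterized geometrically [2,10,11]. That phenomenon requires general integer variables, since a mixed 0–1 set with $n$ binary variables has split rank at most $n$ [1]. For aggregation-tightening on bilinear knapsack sets, we know of no result beyond the first round.

In this paper, we first classify the lifted cover inequalities of [20] when no weight exceeds the capacity. All lifted cliques are recovered in finitely many rounds, and the example of [20] is recovered in the second. On the other hand, a lifted cover containing what we call a long item is not recovered even in the limit. We then show that no such classification is possible for general valid inequalities. There is a fixed bilinear knapsack set for which finiteness of the rank is undecidable, although the set is bounded, has one constraint, and each of its closures is computable. This second result concerns derivability in finitely many rounds, not validity in the limit.

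The undecidability proof borrows two ideas. One is the evaluation of Diophantine polynomials by matrix products; see, for instance, [3]. The other is the use of a parabola to keep convex combinations from creating spurious outcomes, which we take from Monniaux [17]; see also [18]. In those works, the transitions and guards are part of the input. Here the inference rule is fixed, and our main task is to make one knapsack constraint enforce the computation.

In Sect. 2, we define the rank and prove two basic lemmas. In Sect. 3, we classify lifted covers. In Sect. 4, we prove the undecidability result. Sect. 5 contains concluding remarks.

## 2 Rounds of aggregation-tightening

Let $N$ be a finite set of items with weights $a_j>0$, and let $d>0$. The bilinear knapsack set consists of the points $(x,y)\in\{0,1\}^N\times[0,1]^N$ with $\sum_j a_jx_jy_j\le d$. We use the coordinates $s_j=a_j(1-y_j)$, in which it becomes

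$$B=\Big\{(x,s)\in Z \;\Big|\; \sum_{j\in N}(a_j-s_j)x_j\le d\Big\},\qquad Z=\{0,1\}^N\times\prod_{j\in N}[0,a_j].$$

We write $s(J)=\sum_{j\in J}s_j$ and $t^+=\max\{t,0\}$, and we denote unit vectors by $e_j$. The linearization called $RLB$ in [20] is the set $Q_0$ of points of $\operatorname{conv}(Z)$ satisfying

$$s(J)\ge\sum_{j\in J}a_jx_j-d\qquad\text{for all nonempty }J\subseteq N.\tag{1}$$

We write inequalities as $\beta s\ge\ell(x)$ with $\ell$ affine, and identify an inequality with its set of solutions. Its *slopes* are the distinct nonzero values among the $\beta_j$.

**Definition 1** A *cut* for a set $Q$ is an inequality valid for $H\cap Z$, where $H$ is a linear inequality valid for $Q$. Let $Q_{k+1}$ be the set of points that satisfy all cuts for $Q_k$, and let $Q_\infty=\bigcap_kQ_k$. The *rank* of an inequality is the least $k$ for which it is valid for $Q_k$, or $\infty$ if there is none.

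Thus $Q_{k+1}=\bigcap_{H\supseteq Q_k}\operatorname{conv}(H\cap Z)$ and $B\subseteq Q_{k+1}\subseteq Q_k$. The cuts for $Q_0$ form the family $I(RLB,A_2)$ of [20]. All of our upper bounds on ranks come from nonnegative combinations and the following immediate observation.

**Lemma 2** *Let $t$ be an affine function that is nonnegative on $Z$. If $t\ge\ell(x)$ has rank at most $k$ and $\ell'\le\ell^+$ on $\{0,1\}^N$, then $t\ge\ell'(x)$ has rank at most $k+1$.* □

For binary $x$, the minimum of $s(J)$ over $(x,s)\in B$ is $(\sum_{j\in J}a_jx_j-d)^+$. This gives the following consequence.

**Corollary 3** *A valid inequality for $B$ with $\beta\ge0$ and a single slope has rank at most one.* □

For lower bounds, we need to know that an inequality of finite rank has a finite derivation. Since we do not know that the sets $Q_k$ are polyhedra, this requires an argument.

**Lemma 4** *Every inequality valid for $Q_{k+1}$ is a sum of finitely many cuts for $Q_k$.*

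*Proof* Call an inequality *trivial* if $\beta=0$ and $\ell\le0$ on $[0,1]^N$. Trivial inequalities are cuts. Choose $s^\circ$ slightly below $a$, so that $(x,s)\in B$ for all binary $x$ and all $s$ near $s^\circ$. A valid inequality for $B$ is then trivial if $\beta=0$, and strict at every $(x,s^\circ)$ if $\beta\ne0$.

We show by induction that $Q_k$ is described by the trivial inequalities and a compact set $\Gamma_k$ of inequalities with $\|\beta\|_2=1$. This is clear for $k=0$. Assume it holds for $k$. The members of $\Gamma_k$ and the bounds on $x$ are all strict at $(\frac12\mathbf 1,s^\circ)$, so they generate a closed cone. By Farkas' lemma,

$$\text{every inequality valid for }Q_k\text{ is a trivial one plus a member of }\operatorname{cone}(\Gamma_k).\tag{2}$$

Hence every cut for $Q_k$ is valid for $H\cap Z$ for some $H\in\operatorname{conv}(\Gamma_k)$.

Fix such an $H$ and a vector $\beta$ with $\|\beta\|_2=1$. The function $\psi(x)=\min\{\beta s\mid(x,s)\in H\cap Z\}$ satisfies $|\psi|\le\|a\|_2$. The polyhedron $\{\ell\mid\ell\le\psi\text{ on }\{0,1\}^N\}$ is pointed, and its recession directions are the trivial inequalities. Its vertices have norm at most a constant $\kappa$ that depends only on $a$. Therefore $Q_{k+1}$ is described by the trivial inequalities and the set $\Gamma_{k+1}$ of cuts with $\|\beta\|_2=1$ and $\|\ell\|\le\kappa$.

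To see that $\Gamma_{k+1}$ is closed, take a convergent sequence in it, derived from inequalities $H^1,H^2,\ldots\in\operatorname{conv}(\Gamma_k)$. We may assume that $H^i\to H\in\operatorname{conv}(\Gamma_k)$. The limit of the cuts holds at every point of $Z$ that satisfies $H$ strictly. These points are dense in $H\cap Z$, because $H$ is strict at every $(x,s^\circ)$. So the limit is a cut, which completes the induction. The lemma is statement (2) for $k+1$. □

## 3 The rank of lifted cover inequalities

In this section, we assume that $a_j\le d$ for all $j$. Let $C=\{1,\ldots,p\}$ be a cover with $a_1\ge\cdots\ge a_p$ and excess $\mu=\sum_{h\in C}a_h-d>0$. As in [20, Proposition 24], assume that $a_1>\mu$. Let $q$ be the number of items of $C$ with $a_h>\mu$, and put $W_i=a_1+\cdots+a_i-\mu$.

A lifted cover inequality [20, Theorem 30] is specified by a set $L\subseteq N\setminus C$ and, for each $j\in L$, an index $i_j\in\{1,\ldots,q\}$ with $\delta_j:=a_j-W_{i_j}>0$. In our coordinates it reads

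$$s(C)+\sum_{j\in L}\beta_js_j\ \ge\ \ell_0(x)+\sum_{j\in L}\beta_j\delta_jx_j,\tag{3}$$

where

$$\ell_0(x)=\mu-\sum_{h\in C}\min\{a_h,\mu\}(1-x_h)+\sum_{j\in L}(i_j-1)\mu x_j$$

and

$$\beta_j=\begin{cases}1&\text{if }i_j=q\text{ or }\delta_j\le\mu,\\ \mu/\min\{\delta_j,a_{i_j+1}\}&\text{otherwise.}\end{cases}$$

Here $\beta_j$ is the slope, to the right of $W_{i_j}$, of the convex envelope of the perturbation function over $[0,a_j]$. For the last segment, this is the slope of the chord ending at $a_j$, as in [20, Example 31]. We set $\beta_h=1$ for $h\in C$ and $\beta_j=0$ for $j\notin C\cup L$.

**Definition 5** An item $j\in L$ is *long* if $\beta_j<1$ and $a_j>a_1+a_2-\mu$.

### 3.1 Lifted covers without long items

In the absence of long items, the inequality can be built one slope at a time.

**Proposition 6** *If (3) has no long item, then its rank is at most its number of slopes.*

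*Proof* Since no item is long, every $j\in L$ with $\beta_j<1$ has $i_j=1$ and $\beta_j\delta_j=\mu$. For $\theta\in[0,1]$, consider

$$\sum_{j\in N}(\beta_j-\theta)^+s_j\ \ge\ \ell^\theta(x):=(1-\theta)\ell_0(x)+\sum_{j\in L}(\beta_j-\theta)^+\delta_jx_j.\tag{4}$$

This is $0\ge0$ for $\theta=1$ and (3) for $\theta=0$. Let $\theta<\theta'$ be consecutive values among zero and the slopes, and let $J=\{j\mid\beta_j\ge\theta'\}$. Adding $\theta'-\theta$ times (1) to (4) for $\theta'$ produces the left side of (4) for $\theta$. By Lemma 2, one more round yields (4) for $\theta$, provided that every binary $x$ with $\ell^\theta(x)>0$ satisfies

$$\ell_0(x)+\sum_{j\in L\cap J}\delta_jx_j\le\sum_{j\in J}a_jx_j-d.$$

With $D_i=\sum_{h\le i}(a_h-\mu)$, this condition is

$$\sum_{h\le q}(a_h-\mu)(1-x_h)\le\sum_{j\in L\cap J}D_{i_j}x_j.\tag{5}$$

Let $k$ be the number of $h\le q$ with $x_h=0$, and let $m=\sum_{j\in L\cap J}i_jx_j$. If $k\le m$, then the left side of (5) is at most $D_k$ and the right side is at least $D_k$, because the numbers $a_h-\mu$, $h\le q$, are positive and nonincreasing.

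If $k>m$, then every $j\in L\cap J$ with $x_j=1$ has $i_j<q$, and so $\beta_j\delta_j\le\mu$. For these items, $(\beta_j-\theta)\delta_j\le(1-\theta)\beta_j\delta_j\le(1-\theta)\mu$. It follows that $\ell^\theta(x)\le(1-\theta)\mu(1-k+m)\le0$. □

Lifted cliques are lifted covers with $|C|=2$ [20, Corollary 32]. In that case $a_1+a_2-\mu=d$, so no item is long. In particular, the three-item inequality shown in [20, Theorem 39] not to be implied by the first round has rank exactly two.

### 3.2 Points that survive every round

The non-inclusion certificates of [20] apply to one round. To handle all rounds, we construct a point that cannot be cut off using any aggregated inequality that holds at it, at the points above it, and on $B$.

**Proposition 7** *Let $2\le r\le q$ and $j\notin C$ satisfy $\delta:=a_j-W_r>0$. Define*

$$G=(r-1)\mu,\qquad R=a_2+\cdots+a_r,\qquad \lambda=\frac{\delta}{\delta+R-G},\qquad u=\frac1r\sum_{h\le r}e_h.$$

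*Let $x^0=\sum_{h\in C}e_h$ and $x^1=x^0-ru+e_j$. Then $Q_\infty$ contains the point*

$$x^*=\frac{(r-1)x^0+x^1}{r},\qquad s^*=\frac{(1-\lambda)Gu+(\delta+\lambda G)e_j}{r}.$$

*Proof* Since $R>G$, we have $0<\lambda<1$. Put $\hat s=rs^*$. By the choice of $\lambda$,

$$\hat s=(1-\lambda)\,Gu+\lambda\,(\delta+R)e_j.\tag{6}$$

Also $0\le\hat s\le a$, because $\hat s_h\le\mu$ for $h\le r$ and $\hat s_j\le\delta+W_r=a_j$.

We show by induction that every $Q_k$ contains $U=\{(x^*,s)\mid s^*\le s\le a\}$. The numbers $a_hx^*_h-s^*_h$, $h\in N$, are nonnegative and sum to $d$. Hence $U\subseteq Q_0$.

Now let $H$, given by $\beta's\ge\ell(x)$, be valid for $B\cup U$. If $\beta'_h<0$, we substitute $a_h$ for $s_h$. This preserves validity for $B\cup U$ and can only shrink $H\cap Z$. So we may assume that $\beta'\ge0$. Then $\operatorname{conv}(H\cap Z)$ is closed under increasing $s$ within its bounds, and it suffices to show that it contains $(x^*,s^*)$.

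First suppose that $\beta'\hat s\ge\beta'_j(\delta+R)$. The point $(x^0-e_1+e_j,(\delta+R)e_j)$ is in $B$, so $(x^0-e_1+e_j,\hat s)$ is in $H\cap Z$. Averaging the latter with the points $(x^0-e_h,0)\in B$, $h=2,\ldots,r$, gives $(x^*,s^*)$.

Otherwise, (6) gives $\beta'\hat s\ge G\beta'u\ge(r-1)\ell(x^0)$, where we used $(x^0,\mu u)\in B$. Since $(x^1,\delta e_j)\in B$, there is $\delta'\in[0,\delta]$ with $\beta'_j\delta'=\ell(x^1)^+$. Put $s^0=(\hat s-\delta'e_j)/(r-1)$. As $H$ holds at $(x^*,s^*)$,

$$(r-1)\beta's^0=\min\{\beta'\hat s,\ \beta'\hat s-\ell(x^1)\}\ge(r-1)\ell(x^0).$$

Thus $(x^0,s^0)$ and $(x^1,\delta'e_j)$ lie in $H\cap Z$. Their combination with weights $1-1/r$ and $1/r$ is $(x^*,s^*)$. □

**Theorem 8** *Assume that $a_j\le d$ for all $j$. For the lifted cover inequality (3), the following are equivalent:*

1. *it has no long item;*
2. *its rank is at most its number of slopes;*
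3. *it is valid for $Q_\infty$.*

*Proof* By Proposition 6, it remains to show that (3) is not valid for $Q_\infty$ if some item $j$ is long. Since $\beta_j<1$, we have $i_j<q$. Hence $r=\max\{i_j,2\}$ satisfies $r\le q$, and $\delta=a_j-W_r>0$.

The coefficient of $x_j$ in (3) is $G+\beta_j\delta$. This is the definition if $i_j\ge2$, and follows from $\beta_j=\mu/a_2$ if $i_j=1$. The right side of (3) therefore equals $\mu$ at $x^0$ and $\beta_j\delta$ at $x^1$. Consequently, the point of Proposition 7 violates (3) by

$$\frac{G+\beta_j\delta}{r}-\frac{(1-\lambda)G+\beta_j(\delta+\lambda G)}{r}=\frac{(1-\beta_j)\lambda G}{r}>0.\tag{7}$$

□

**Example 9** Consider $2x_1y_1+2x_2y_2+2x_3y_3+5x_4y_4\le5$ with $C=\{1,2,3\}$ and $i_4=2$. In the original variables, (3) is

$$2x_1+2x_2+2x_3+4x_4+4y_1+4y_2+4y_3+5y_4\le21.$$

Item 4 is long. The point $x=(\frac12,\frac12,1,\frac12)$, $y=(\frac{23}{24},\frac{23}{24},1,\frac{11}{15})$ survives every round, and the left side equals $64/3$ there. □

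On larger instances of the same type, almost all of the violation survives.

**Corollary 10** *Let $r\ge2$, $p=r^2$, $a_1=\cdots=a_p=2$ and $a_{p+1}=d=2p-1$. The lifted cover inequality*

$$s(C)+\tfrac12s_{p+1}\ge x(C)-(p-1)(1-x_{p+1})\tag{8}$$

*has split rank at most two. Its largest violation over $Q_\infty$ is positive and at least $1-\frac{3}{2r+1}$ times its largest violation over $Q_0$.*

*Proof* Inequality (8) is (3) with $i_{p+1}=r$. Half of (1) for $J=N$ shows that a point of $Q_0$ violates (8) by at most $\frac12(1-x_{p+1})\le\frac12$. Here $\lambda=2r/(2r+1)$, so the violation (7) equals $(r-1)/(2r+1)$. This gives the ratio.

The same estimate shows that (8) holds on $Q_0\cap\{x_{p+1}=1\}$. When $x_{p+1}=0$, it follows from $s(C)\ge x(C)-p+1$, which is a split cut for the disjunction $x(C)\le p-1$ or $x(C)\ge p$. □

## 4 Finiteness of the rank is undecidable

In this section, we show that Theorem 8 has no counterpart for general valid inequalities.

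**Theorem 11** *There exist a bilinear knapsack set $B$ with integer data $0<a_j\le d$ and a computable sequence $I_0,I_1,\ldots$ of rational inequalities, all valid for $B$, such that*

$$\{\nu\in\mathbb N\mid I_\nu\text{ has finite rank}\}$$

*is undecidable. All the $I_\nu$ have the same vector $\beta>0$, which has two slopes.*

By Corollary 3, two slopes are necessary. We rely on the Davis–Putnam–Robinson–Matiyasevich theorem [9,16] in the following form. There is a polynomial $P(\nu,\zeta)$ with integer coefficients such that

$$\mathcal H=\{\nu\in\mathbb N\mid P(\nu,\zeta)=0\text{ for some vector }\zeta\text{ of nonnegative integers}\}$$

is undecidable.

The construction is guided by Lemma 2. When the left side of an inequality is held fixed, tightening can increase $\ell(x)$ at a binary point only if the new value is nonpositive. Each binary point thus acts as a gate on the coefficients, and adding other inequalities opens or closes the gates. In Sect. 4.1, we encode $\mathcal H$ in a process that increases one coordinate at a time. In Sect. 4.2, we build a knapsack set whose gates mimic this process. In Sects. 4.3 and 4.4, we prove the two directions of the simulation.

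### 4.1 Ratchet systems

**Definition 12** A *ratchet system* is a list of integer linear forms $\rho_1,\ldots,\rho_q$ on $\mathbb R^q$ such that, for each $i$, either $\rho_i=0$ or $\rho_i(e_i)=-1$.

- A *step* leads from $w$ to $w'=w+te_i$, where $t>0$ and $\rho_i(w')\ge0$.
- A *run* is a sequence $0=w^0,w^1,\ldots,w^T$ of rational vectors linked by steps. Its *endpoint* is $w^T$ and its *cost* is $\sum_t\|w^t\|_1$.
- An *invariant cone* is a convex cone that contains $0$ and is closed under steps.

A positive rational multiple of a run is again a run.

**Proposition 13** *There exist a ratchet system, an invariant cone $\mathcal K$, and a computable sequence of rational vectors $w_\nu\ge0$ with $\|w_\nu\|_1\le1$ such that:*

1. *if $\nu\in\mathcal H$, then $w_\nu$ is a sum of endpoints of finitely many runs of total cost at most one;*
2. *if $\nu\notin\mathcal H$, then $w_\nu\notin\mathcal K$.*

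*Proof* We proceed in four parts.

*Matrix products.* Let $\Phi(\nu,\zeta)\in\mathbb Z^p_+$ list all monomials of degree at most $2\deg P$. Increasing one variable by one acts on $\Phi$ as an integer matrix. Form a directed graph on nodes $S,F,D$, with arcs labeled by matrices as follows:

- for each variable, a loop at $S$ labeled by the matrix that increments it;
- an arc from $S$ to $F$ whose matrix maps $\Phi(\nu,\zeta)$ to $(1,\nu,\nu^2,P(\nu,\zeta)^2,0,\ldots,0)$;
- a loop at $F$ labeled by twice the identity;
- an arc from $F$ to $D$ labeled by the zero matrix.

Replace each loop by a directed triangle through two new nodes, labeling the two additional arcs by the identity. Any two nodes are now joined by at most one arc. For a node $A$, let $\Xi_A$ be the set of vectors obtained from $\Phi(0)$ along walks from $S$ to $A$. These vectors are nonnegative, and

$$\Xi_F=\{2^t(1,\nu,\nu^2,P(\nu,\zeta)^2,0,\ldots,0)\mid t,\nu,\zeta\text{ nonnegative and integer}\}.$$

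*Moving one entry at a time.* Let $r=p+2$. Encode $\xi\in\mathbb R^p$ as

$$\hat\xi=(h,h+\xi_1,\ldots,h+\xi_p,h)\in\mathbb R^r,\qquad h=\sum_l\xi_l.$$

This map is linear and injective. If $\xi\ge0$, all entries of $\hat\xi$ lie in $[h,2h]$. For an arc with matrix $\Psi$, choose an integer matrix $\hat\Psi$ with $\hat\Psi\hat\xi=\widehat{\Psi\xi}$ for all $\xi$. This identity is preserved if we add a large integer to each entry of the first column of $\hat\Psi$ and subtract it from each entry of the last. So we may assume that every entry of $\sum_{l\le j}\hat\xi_l\hat\Psi e_l$ is at least $h$ whenever $\xi\ge0$ and $1\le j<r$.

Consider vectors $g$ that have a block of $r$ cells for each node. Let $[A,\xi]$ be the vector with $\hat\xi$ in block $A$ and zeros elsewhere. For an arc $(A,A')$ and $1\le j\le r$, let $g^{(A,A',j)}$ have $-1$ in cell $(A,j)$, the column $\hat\Psi e_j$ in block $A'$, and zeros elsewhere. The *configurations* are the vectors

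$$[A,\xi]+\sum_{l\le j}\hat\xi_l\,g^{(A,A',l)},\qquad (A,A')\text{ an arc},\quad\xi\in\Xi_A,\quad 0\le j\le r.\tag{9}$$

For $j=r$, this vector is $[A',\Psi\xi]$. For $0<j<r$ and $\xi\ne0$, its support consists of cells $j+1,\ldots,r$ of block $A$ and all of block $A'$. All configurations are nonnegative. Moreover, one integer $K$ bounds the ratio of any two nonzero entries of any configuration.

The ratchet system has one coordinate for each triple $(A,A',j)$ and one *source* coordinate. For the source coordinate $i$, put $g^i=[S,\Phi(0)]$ and $\rho_i=0$. Let $g(w)=\sum_iw_ig^i$. For $i=(A,A',j)$, let $\Omega_i$ consist of cells $j,\ldots,r$ of block $A$ and all of block $A'$, and put

$$\tilde\rho_i(g)=g_{(A,j)}-K\sum_{\text{cells }\alpha\notin\Omega_i}g_\alpha,\qquad\rho_i(w)=\tilde\rho_i(g(w)).$$

Then $\rho_i(e_i)=-1$. Every walk from $S$ yields a run, which starts with a source step and then passes through the configurations (9).

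*The invariant cone.* Let $\mathcal K$ be the set of $w$ for which $g(w)$ is a nonnegative combination of configurations. It is closed under source steps. Consider a step of length $t$ in coordinate $i=(A,A',j)$, so that $t\le\tilde\rho_i(g(w))$.

Call a configuration *ready* if it is of the form (9) for the arc $(A,A')$ and the index $j-1$. If $g$ is ready, then $g+t'g^i$ is a convex combination of two configurations for all $0\le t'\le\tilde\rho_i(g)$. Now suppose that a configuration is nonzero in cell $(A,j)$ and is supported in $\Omega_i$. By the description of the supports, and because only one arc joins $A$ and $A'$, it is ready. The choice of $K$ then gives $\tilde\rho_i\le0$ on every configuration that is not ready. Hence the length $t$ can be distributed among the ready terms of $g(w)$, and $w+te_i\in\mathcal K$.

*The vectors $w_\nu$.* Let $\xi_\nu=(1,\nu,\nu^2,0,\ldots,0)/(1+\nu+\nu^2)$. Let $\eta_\nu$ have the entries of $\hat\xi_\nu$ in the coordinates $(F,D,j)$ and zeros elsewhere. Then $g(\eta_\nu)=-[F,\xi_\nu]$ and $\|\eta_\nu\|_1\le2r$.

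Call a run *closed* if its endpoint $w$ has $g(w)=0$. Among the endpoints of closed runs, choose a basis $z^1,\ldots,z^l$ of their span. Define

$$w_\nu=\epsilon'(z^1+\cdots+z^l-\epsilon\eta_\nu),$$

where $\epsilon$ and $\epsilon'$ are sufficiently small positive rationals that do not depend on $\nu$. This sequence is computable. Some closed run uses all coordinates $(F,D,j)$, so $z^1+\cdots+z^l$ is positive in them. Thus $w_\nu\ge0$ and $\|w_\nu\|_1\le1$.

Suppose that $w_\nu\in\mathcal K$. Then $[F,\xi_\nu]$ is a nonnegative combination of configurations, all of which must be supported in block $F$. So $\xi_\nu$ is a nonnegative combination of vectors $(1,\nu',\nu'^2,P(\nu',\zeta)^2,0,\ldots,0)$. The linear form with coefficients $(\nu^2,-2\nu,1,1,0,\ldots,0)$ vanishes at $\xi_\nu$ and takes the value $(\nu'-\nu)^2+P(\nu',\zeta)^2$ on these vectors. Hence $\nu\in\mathcal H$, which proves the second assertion.

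Now let $\nu\in\mathcal H$. Scaling the run of a suitable walk gives a run, of some cost $\chi$, whose endpoint is mapped by $g$ to $[F,\xi_\nu]$. Continue it with $T$ turns around the triangle at $F$. Turn $t$ consists of $3r$ steps of length at most $2^{t+1}$, so $\|w\|_1\le\chi+12r2^t$ during that turn. The total cost is at most $(1+3rT)\chi+72r^22^T$. Take $T$ large and divide the run by $2^T$. We obtain a run of cost at most $73r^2$ whose endpoint $w$ satisfies $g(w)=[F,\xi_\nu]$.

The vector $w+\eta_\nu$ is the endpoint of a closed run, and its norm is bounded independently of $\nu$. For small $\epsilon$, we therefore have $w+\eta_\nu=\sum_j\lambda_jz^j$ with rational $\lambda_j$ and $|\epsilon\lambda_j|\le1$. Then

$$w_\nu=\epsilon'\Big(\epsilon w+\sum_j(1-\epsilon\lambda_j)z^j\Big)$$

is a sum of endpoints of runs. Their total cost is at most $\epsilon'$ times a constant independent of $\nu$. This proves the first assertion. □

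### 4.2 Construction of the knapsack set

Fix the ratchet system of Proposition 13. A *state* is a real vector

$$\omega=(\theta_1,\theta_2,b,c,\sigma_0,\ldots,\sigma_q,w_1,\ldots,w_q).$$

States will parametrize inequalities. The coordinates $\sigma_1,\ldots,\sigma_q$ select which $w_i$ may increase. The coordinates $b$, $c$ and $\sigma_0$ force the simulation to start from $w=0$.

The *gates* are the following linear forms in $\omega$, where $1\le i,j\le q$ and $i\ne j$:

$$w_i-\sigma_i,\qquad w_i+\sigma_j,\qquad\sigma_i-w_i-2\rho_i(w),\tag{10}$$

$$c-b-\sigma_0,\qquad c-b+\sigma_0+\sum_{l=1}^qw_l.\tag{11}$$

Let $V$ be the set of linear forms in the middle column of the table below. For a linear form $v$, let $u(v)$ denote its coefficient of $\theta_1$. A state is *admissible* if

$$v(\omega)\le\theta_1u(v)^++\theta_2(u(v)-2)^+\qquad\text{for all }v\in V.\tag{12}$$

| | Forms in $V$ | Meaning of (12) |
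|---|---|---|
| (V1) | $o:=3\theta_1+\theta_2$, $\ \theta_1$, $\ 2\theta_1$ | always an equality |
| (V2) | $c-\theta_1$, $\ c-b$ | $c\le\theta_1$ and $c\le b$ |
| (V3) | $5\theta_1+2\theta_2\pm b$, $\ 5\theta_1+2\theta_2\pm\sigma_i$ for $0\le i\le q$ | $-\theta_2\le b,\sigma_i\le\theta_2$ |
| (V4) | $2\theta_1-w_i$, $\ w_i-\theta_1$ for $1\le i\le q$ | $0\le w_i\le\theta_1$ |
| (V5) | $3(\theta_1-b)+\gamma$ for every gate $\gamma$ | $\gamma(\omega)\le3b+\theta_2$ |

Admissible states have $\theta_1,\theta_2\ge0$. We identify forms with their coefficient vectors. The next lemma realizes $V$ by the binary solutions of one equation.

**Lemma 14** *There exist $m\ge2$, an integer affine function $E$ on $\mathbb R^m$ with positive coefficients on all variables, and an integer affine map $\pi$ from $\mathbb R^m$ to the space of forms, such that the sets $X=\{x\in\{0,1\}^m\mid E(x)=0\}$ and $O=\{x\in X\mid\pi(x)=o\}$ satisfy:*

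1. *$\pi(X)=V$;*
2. *an affine function that is constant on $O$ agrees on $X$ with an affine function of $\pi(x)$;*
3. *for all $i,j\le m$, some $x\in O$ has $x_i=x_j=1$.*

*Proof* Introduce one new coordinate for each $v\in V\setminus\{o\}$. Let $\tilde V$ consist of $(o,0)$ and all points $(o,e_v)$ and $(v,e_v)$. An integer point of $\operatorname{conv}(\tilde V)$ either equals $(o,0)$ or lies on a segment from $(o,e_v)$ to $(v,e_v)$. The coefficient of $\theta_2$ in $v-o$ is $\pm1$, so the point belongs to $\tilde V$.

Hence $\tilde V$ is the set of integer solutions $z$ of finitely many inequalities $F_l(z)\ge0$ with integer affine $F_l$. Replacing $F_l$ by $3F_l+2$, we may assume that $F_l\ge2$ on $\tilde V$. We add redundant functions, also at least 2 on $\tilde V$, so that every coordinate of $z$ occurs among the $F_l$ up to an additive constant, and so that $\sum_lF_l$ is constant.

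For each $l$, take a block of more than $\max_{\tilde V}F_l$ binary variables, and require its sum to equal $F_l(z)$. The blocks that correspond to coordinates express $z$ as an integer affine function of $x$. Let $\pi(x)$ be the part of $z$ in the space of forms. The other blocks give integer equations in $x$, to which we append the implied equation $\sum_jx_j=\sum_lF_l$. Combine these equations with rapidly increasing multipliers, giving the largest to the last. The result is one equation $E(x)=0$ with positive coefficients and the same binary solutions.

The points of $X$ over a given $z\in\tilde V$ are all the binary vectors with the prescribed block sums. This gives the first and third properties. An affine function that is constant on $O$ has equal coefficients within each block, as we see by exchanging a zero and a one. On $X$, it is therefore an affine function of $z$. Since it has the same value at $(o,0)$ and at every $(o,e_v)$, it depends only on $\pi(x)$. □

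We now define $B$. Let $N=\{0,1,\ldots,m\}$, and write the binary variables as $(x_0,x)$ with $x\in\{0,1\}^m$. Let $\Delta=\max_{x\in\{0,1\}^m}\|\pi(x)\|_1$. For an integer $M\ge4\Delta+2$, put $f(x)=ME(x)+u(\pi(x))$. Define the data by

$$a_0=2,\qquad\sum_{j=1}^ma_jx_j-d=f(x)-2.$$

By Lemma 14, $E$ has positive coefficients and $E(e_j)<0$. So we can fix $M$ large enough that $4\le a_j\le d$ for all $j\ge1$.

The functions

$$t_2=\sum_{j=1}^ms_j,\qquad t_1=t_2+s_0+2(1-x_0)$$

are nonnegative on $Z$. The inequalities (1) for $J=N$ and $J=N\setminus\{0\}$ are

$$t_1\ge f(x),\qquad t_2\ge f(x)-2.\tag{13}$$

For a state $\omega$ and a number $\lambda\ge0$, let $I(\omega,\lambda)$ be the inequality

$$\theta_1t_1+\theta_2t_2\ \ge\ \pi(x)(\omega)+\Delta(\theta_1+\theta_2+\lambda)E(x).$$

It depends linearly on $(\omega,\lambda)$. We write $\langle\kappa,\tau,w,\sigma\rangle$ for the state with $\theta_1=b=c=\kappa$ and $\theta_2=\tau$. Fix an integer $\Lambda\ge1$ with $2|\rho_i(w)|\le\Lambda\|w\|_1$ for all $i$ and $w$. The inequalities of Theorem 11 are

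$$I_\nu=I(\langle1,1+2\Lambda,w_\nu,0\rangle,0).$$

### 4.3 From runs to derivations

We say that a change from $\omega$ to $\omega'$ is *legal* if the two states have the same $\theta_1,\theta_2\ge0$ and

$$v(\omega')>v(\omega)\ \Longrightarrow\ v(\omega')\le0\qquad\text{for all }v\in V.\tag{14}$$

**Lemma 15**

1. *Let $\omega$ be admissible with $\|\omega\|_\infty\le\theta_1+\theta_2$, and let $0\le\lambda\le\theta_1+\theta_2$. Then $I(\omega,\lambda)$ is valid for $B$. If $\theta_1\theta_2=0$, its rank is at most one.*
2. *Let the change from $\omega$ to $\omega'$ be legal, with $\|\omega'-\omega\|_\infty\le\lambda$ and $\|\omega'\|_\infty\le\theta_1+\theta_2$. If $I(\omega,\lambda)$ has finite rank, then so does $I(\omega',0)$.*

*Proof* For the first part, we claim that the right side of $I(\omega,\lambda)$ is at most $\theta_1f^++\theta_2(f-2)^+$ on $\{0,1\}^m$. Where $E=0$, this is (12). Where $E\le-1$, the right side is nonpositive. Where $E\ge1$, it is at most $3\Delta(\theta_1+\theta_2)E\le(\theta_1+\theta_2)(f-2)$. Both assertions now follow from (13) and Lemma 2.

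For the second part, let $\ell$ and $\ell'$ be the old and new right sides. Where $E=0$, (14) gives $\ell'\le\ell^+$. Where $E\le-1$, we have $\ell'\le0$. Where $E\ge1$, we have $\ell'-\ell\le\Delta\lambda-\Delta\lambda E\le0$. So Lemma 2 applies. □

**Proposition 16** *If $\nu\in\mathcal H$, then $I_\nu$ has finite rank.*

*Proof* By the first part of Lemma 15, the inequalities

$$I(\langle0,\tau,0,\sigma\rangle,\lambda),\qquad\|\sigma\|_\infty\le\tau,\quad0\le\lambda\le\tau,\tag{15}$$

have rank at most one. So do $I(\omega^1,1)$ and $I(\omega^2,0)$, where $\omega^1$ has $\theta_1=1$, $\omega^2$ has $\theta_2=b=1$, and all other coordinates are zero. Add these two inequalities and raise $c$ from 0 to 1. The forms that increase are those in (V2) and those built from the gates (11), and all of them end at zero. Hence $I(\langle1,1,0,0\rangle,0)$ has finite rank.

Take a run of cost $\chi$ and start from $I(\langle\chi,\chi,0,0\rangle,0)$. Suppose that $I(\langle\chi,\tau,w,0\rangle,0)$ has finite rank and that the next step leads to $w'=w+te_i$. Put

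$$\lambda=\Lambda\|w'\|_1,\qquad\sigma_i=w'_i,\qquad\sigma_j=-\lambda\quad(0\le j\le q,\ j\ne i).$$

Adding an inequality (15) gives $I(\langle\chi,\tau+\lambda,w,\sigma\rangle,\lambda)$.

We check that replacing $w$ by $w'$ is legal. Since $b=\theta_1$, the forms (V5) take the same values as the gates. The only forms that can increase are $w_i-\theta_1$ and those built from gates involving $w_i$. Their new values are among

$$w'_i-\chi,\qquad0,\qquad w'_i-\lambda,\qquad-2\rho_i(w'),\qquad-\lambda-w'_j-2\rho_j(w'),\qquad\|w'\|_1-\lambda,$$

all of which are nonpositive. We apply the second part of Lemma 15 and then add $I(\langle0,\lambda,0,-\sigma\rangle,0)$. This shows that $I(\langle\chi,\tau+2\lambda,w',0\rangle,0)$ has finite rank.

At the endpoint $w$ of the run, we obtain $I(\langle\chi,(1+2\Lambda)\chi,w,0\rangle,0)$. Sum these inequalities over the runs given by Proposition 13. Their total cost is at most one, so $I_\nu$ results from adding a nonnegative multiple of $I(\langle1,1+2\Lambda,0,0\rangle,0)$, which also has finite rank. □

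### 4.4 From derivations to the invariant cone

We must now account for arbitrary derivations. These may use every inequality (1), the upper bounds on $s$, and tightenings that change $\beta$. We control them through the points at which $I_\nu$ is tight.

For $x\in X$ and $j\ge1$ with $x_j=1$, let $z(x,j)$ be the point with binary part $(1,x)$ and

$$s_0=\min\{f(x)^+,2\},\qquad s_j=(f(x)-2)^+,$$

all other entries of $s$ being zero. Since $f\le5$ on $X$, this point lies in $B$. It has $t_1=f(x)^+$ and $t_2=(f(x)-2)^+$.

For $x\in O$, let $z^0(x,j)$ be obtained from $z(x,j)$ by setting $x_0=s_0=0$. This point also lies in $B$. For $x\in O$, both points have $s_j=1$, $t_1=3$ and $t_2=1$. Define

$$\begin{aligned}T_0&=\{z(x,j),\,z^0(x,j)\mid x\in O\},\\ T_1&=T_0\cup\{z(x,j)\mid\pi(x)\text{ is in (V1)}\},\\ T_2&=T_1\cup\{z(x,j)\mid\pi(x)\text{ is in (V2)}\}.\end{aligned}$$

**Lemma 17** *An inequality that is valid for $B$ and tight on $T_0$ has the form $\theta_1t_1+\theta_2t_2\ge\ell(x)$. If it is tight on $T_1$, there is a unique state $\omega$ with $\ell(x)=\pi(x)(\omega)$ on $X$. This state has first coordinates $\theta_1,\theta_2$, is admissible, and depends linearly on the inequality. In that case, the inequality is tight on $T_2$ if and only if $\theta_1=b=c$.*

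*Proof* Comparing $z(x,i)$ with $z(x,j)$, which is possible by the third property in Lemma 14, shows that $s_1,\ldots,s_m$ have equal coefficients. So the inequality can be written as $\theta_1t_1+\theta_2t_2\ge\ell(x)+\eta x_0$. Comparing $z(x,j)$ with $z^0(x,j)$ gives $\eta=0$.

The function $\ell$ equals $3\theta_1+\theta_2$ on $O$. By Lemma 14, $\ell(x)=\pi(x)(\omega)+\eta'$ on $X$ for some state $\omega$ and constant $\eta'$. Tightness at the three forms (V1) forces $\eta'=0$ and identifies the first two coordinates of $\omega$ with $\theta_1,\theta_2$. Uniqueness and linearity hold because $V$ spans the space of forms. Validity at the points $z(x,j)$ is (12), and tightness at the forms (V2) means $c=\theta_1$ and $c=b$. □

**Proposition 18** *If an inequality has finite rank and is tight on $T_2$, then the $w$-part of its state lies in $\mathcal K$.*

*Proof* We use induction on the rank. An inequality of rank zero is a nonnegative combination of the inequalities defining $Q_0$. By Lemma 4, an inequality of rank $k+1$ is a finite sum of cuts for $Q_k$. In both cases every summand is valid for $B$, and hence tight on $T_2$. Since $\mathcal K$ is a convex cone, it suffices to treat one summand, say $\theta'_1t_1+\theta'_2t_2\ge\ell'(x)$ with state $\omega'$.

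If $\theta'_1=0$, admissibility gives $w'=0$. So assume that $\theta'_1>0$, in which case all coefficients of $s$ are positive. The only defining inequality of $Q_0$ with this property is $t_1\ge f(x)$, whose state has $w=0$. We may therefore assume that the summand is valid for $H\cap Z$, where $H$ has rank at most $k$.

We first show that $H$ has the same left side as the cut. At a point $z(x,j)$ or $z^0(x,j)$ of $T_0$, any small decrease of $s_j$ gives a point of $Z$ that violates the cut, and hence violates $H$. So $H$ is tight on $T_0$ and has a positive coefficient on $s_j$. By Lemma 17, it reads $\theta_1t_1+\theta_2t_2\ge\ell(x)$, and we can scale it so that $\theta_1+\theta_2=\theta'_1+\theta'_2$.

Moving $(s_0,s_j)$ in the direction $(\theta_1+\theta_2,-\theta_1)$ keeps $H$ tight. A small move in this direction from $z^0(x,j)$ stays in $Z$, and so does a small move in the opposite direction from $z(x,j)$. The cut is tight at both points and valid after both moves. Its left side is therefore constant along this direction, which gives $\theta'_1=\theta_1$ and $\theta'_2=\theta_2$.

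Next, fix $x\in X$ and scale the $s$-part of $z(x,j)$ toward zero. The common left side decreases from a value of at least $\ell(x)^+$ to zero. It thus takes the value $\ell(x)^+$ at a point of $H\cap Z$, and so

$$\ell'(x)\le\ell(x)^+\qquad\text{for all }x\in X.$$

When $\pi(x)$ is in (V1), we have $\ell'(x)>0$ and hence $\ell(x)\ge\ell'(x)$. Therefore $H$ is tight on $T_1$. It has an admissible state $\omega$, and the change from $\omega$ to $\omega'$ is legal.

By admissibility, the forms (V3) and the forms $2\theta_1-w_i$ are positive at $\omega'$. By (14), none of them has increased. Thus

$$b=b'=\theta_1,\qquad\sigma=\sigma',\qquad0\le w\le w',\qquad c\le\theta_1=c'.$$

In particular, the forms (V5) agree with the gates at both states, so (14) applies to the gates.

If $c<c'$, both gates (11) have increased. Then $-\sigma_0\le0$ and $\sigma_0+\sum_lw'_l\le0$, which gives $w'=0$.

If $c=c'$, then $H$ is tight on $T_2$, and $w\in\mathcal K$ by induction. Suppose that $w'_i>w_i$. The first two families of gates (10) give

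$$\sigma_i\ge w'_i>0,\qquad\sigma_j\le-w'_i<0\quad(1\le j\le q,\ j\ne i).$$

So $i$ is the only coordinate that changes. If $\rho_i\ne0$, then $\rho_i(e_i)=-1$, and the gate $\sigma_i-w_i-2\rho_i(w)$ has increased as well. This gives $2\rho_i(w')\ge\sigma_i-w'_i\ge0$. Hence $w'$ equals $w$ or is obtained from it by one step, and $w'\in\mathcal K$. □

*Proof of Theorem 11* Since $w_\nu\ge0$ and $\|w_\nu\|_1\le1$, the state $\langle1,1+2\Lambda,w_\nu,0\rangle$ is admissible. By Lemma 15, $I_\nu$ is valid for $B$. Its coefficient on $s_0$ is 1, and its coefficient on every other $s_j$ is $2+2\Lambda$. Direct substitution shows that it is tight on $T_2$.

If $\nu\in\mathcal H$, then $I_\nu$ has finite rank by Proposition 16. Conversely, if $I_\nu$ has finite rank, then $w_\nu\in\mathcal K$ by Proposition 18, and $\nu\in\mathcal H$ by Proposition 13. □

**Corollary 19** *For the set of Theorem 11, no computable function of the encoding length bounds the ranks of the rational inequalities of finite rank. In particular, $Q_{k+1}\ne Q_k$ for all $k$.*

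*Proof* By Carathéodory's theorem, Definition 1 gives a first-order description of each $Q_k$ over the real field. Validity for $Q_k$ is therefore decidable, uniformly in $k$ [21]. A computable bound would make finiteness of the rank decidable. If $Q_{k+1}=Q_k$, then the constant $k$ would be such a bound. □

## 5 Conclusion

We have studied which inequalities for bilinear knapsack sets are produced by repeated aggregation-tightening. When no weight exceeds the capacity, a lifted cover is recovered exactly when it has no long item. The remaining lifted covers are missed even in the limit, so nonlinear lifting gives more than a saving in rounds. For general valid inequalities, derivability in finitely many rounds is undecidable on one fixed set.

Two limitations suggest further work. The set of Theorem 11 is very large, and we do not know how few items suffice. Our proof also relies on exact tightness and on an infinite family of inequalities. It leaves open whether membership in $Q_\infty$ is decidable, and whether finiteness of the rank is decidable for facet-defining inequalities when the weights are part of the input.
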